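# A criterion for global solutions in multi-component PARAFAC with full-rank loadings

Claude

*Autonomous unpublished manuscript*

SUMMARY

A stationary rank-$R$ approximation of a matrix is globally optimal exactly when its weakest component is at least as strong as the leading component of the residual. We prove a three-way counterpart for PARAFAC solutions whose loading matrices have full column rank. A comparison between the weakest components of the model and the best $m$-component fits of the residual is shown to be both necessary and sufficient for global optimality, up to factors in the threshold and in the index $m$. These factors depend only on the collinearity of the loadings, and not on the size of the array, the number of components or their weights. A second sufficient condition has small explicit constants, needs only a few matrix singular values, and applies when two loading matrices have full column rank and the third has no proportional columns. An example shows that no fixed ratio to the leading residual component alone guarantees global optimality. Finally, for cubic arrays with orthonormal loadings and Gaussian noise, the criterion is shown to be met at the order of signal strength that a single component requires.

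## 1. INTRODUCTION

The PARAFAC analysis of a real three-way array $X$ with $R$ components is the least squares problem

$$\min\Big\{\Big\|X-\sum_{k=1}^R\lambda_k\,a_k\otimes b_k\otimes c_k\Big\|^2\ \Big|\ \lambda_k\ge0,\ \|a_k\|=\|b_k\|=\|c_k\|=1\Big\}\tag{1}$$

Suppose that an algorithm has produced a stationary point $Y$, with weights $0<\lambda_1\le\dots\le\lambda_R$ and residual $E=X-Y$. Is $Y$ the global solution? For matrices the Eckart–Young theorem [1] gives the answer: one compares the smallest non-zero singular value of $Y$ with the largest singular value of $E$. For three-way arrays, problem (1) is NP-hard already for $R=1$ [2]. For $R\ge2$ it may have no solution, because components can diverge while cancelling each other [3]. The usual remedy is to try many starting points, which proves nothing.

Henrion [4] showed that a verifiable criterion exists for one component and arrays of order (2,2,2). A stationary solution is global if its squared core entry is at least nine times every other squared core entry. He noted that the required 'leading-pair' ratio grows with the array and invited further work on such conditions. Here we treat arbitrary sizes and any number of components with linearly independent loadings.

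The relevant measures of the residual are

$$\psi_m(E)=\sup\Big\{\frac{\langle E,Z\rangle}{\sqrt m\,\|Z\|}\ \Big|\ Z\ne0,\ \operatorname{rank}Z\le m\Big\}$$

Thus $\psi_m(E)^2$ is the sum of squares per component that an $m$-component model can extract from $E$. Let $\sigma_-$ be the product of the smallest singular values of the loading matrices $A=(a_k)$, $B=(b_k)$, $C=(c_k)$, and let $\sigma_+$ be the product of the largest ones. For orthonormal loadings both equal 1. It is easy to see that every global solution satisfies

$$\psi_m(E)\le2\sigma_+\,\lambda_m\qquad(m=1,\dots,R)\tag{2}$$

Our main result is a converse. There is an absolute constant $\gamma>0$ such that a stationary point with $\sigma_->0$ is the unique global solution as soon as

$$\psi_m(E)\le\gamma\,\frac{\sigma_-^2}{\sigma_+}\,\lambda_{\lceil\gamma m\rceil}\qquad(m=1,\dots,R)\tag{3}$$

No model is assumed for the data, and the competing solutions may have diverging components.

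Our value of $\gamma$ is very small, and in computations $\psi_m$ has to be replaced by upper bounds. We therefore also prove a sufficient condition that can be evaluated directly and has moderate constants. It holds under Harshman's uniqueness assumptions [5], namely that $A$ and $B$ have full column rank and no two columns of $C$ are proportional.

The closest earlier results are the following. Nie and Wang [6] certify one-component solutions when a semidefinite relaxation is tight. Hu, Sun and Toh [7] use a moment relaxation to certify the quality of low-rank approximations of symmetric arrays. Evert and De Lathauwer [8] compute a ball around a rank-$R$ array in which (1) has a solution. Its radius shrinks with $R$ even for orthonormal loadings and unit weights, and the result does not identify a given stationary point as that solution.

The proof of (3) needs a quantitative form of Kruskal's uniqueness theorem [9]. The version of Bhaskara, Charikar and Vijayaraghavan [10] covers more general loadings than ours, but requires bounded competitors and errors that are inverse polynomial in the size. The bounds of Auddy and Yuan [11] are free of the size, but concern pairs of orthogonally, or nearly orthogonally, decomposable arrays. We need, and prove, a bound for arbitrary competitors at arbitrary distance.

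Section 2 expresses stationarity as a pattern of zeros in a core array. Section 3 proves the stability results. Section 4 contains the optimality conditions, an example of proper local minima and the application to noisy data.

## 2. THE PARAFAC MODEL AND THE RESIDUAL CORE

Arrays have order $(n_1,n_2,n_3)$, and their rank is the least number of components in an exact decomposition. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or array. For a matrix, $\|\cdot\|_2$ is the largest singular value and $\|\cdot\|_1$ is the sum of the singular values. The unfolding of $X$ along mode $\nu$ is $X_{(\nu)}$, and $X(\cdot,y,z)$ is the vector with entries $\sum_{j,l}x_{ijl}y_jz_l$. Constants implied by $O(\cdot)$ are absolute. With the unit vectors $e_k$, put

$$U_k=e_k\otimes e_k\otimes e_k,\qquad U=U_1+\dots+U_R$$

The array $Y=\sum\lambda_ka_k\otimes b_k\otimes c_k$ with positive weights is stationary for (1) when

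$$E(\cdot,b_k,c_k)=0,\qquad E(a_k,\cdot,c_k)=0,\qquad E(a_k,b_k,\cdot)=0\qquad(k\le R)\tag{4}$$

For every competitor $Z$,

$$\|X-Z\|^2-\|X-Y\|^2=\|Z-Y\|^2-2\langle E,Z-Y\rangle\tag{5}$$

The task is therefore to bound $\langle E,Z-Y\rangle$ by a small multiple of $\|Z-Y\|^2$ for all $Z$ of rank at most $R$.

Assume $\sigma_->0$. Complete $A,B,C$ to square matrices $P,Q,S$ by appending orthonormal bases of the orthogonal complements of their column spaces. The extreme singular values of $T=P\otimes Q\otimes S$ are $\sigma_-$ and $\sigma_+$. The map $T$ preserves rank, and $T^{-1}Y=\sum\lambda_kU_k$. We call $F=T^{\mathrm T}E$ the *residual core*. It satisfies $\psi_m(F)\le\sigma_+\psi_m(E)$, and (4) becomes

$$f_{ikk}=f_{kik}=f_{kki}=0\qquad(k\le R,\ \text{all } i)\tag{6}$$

For $R=1$ these are the zeros used in Reference [4].

Call the positions $(k,k,k)$ with $k\le R$ *diagonal*, and let $W^\circ$ be the array $W$ with its diagonal entries set to zero. Deleting the diagonal may raise the rank. The following random *mask* avoids this.

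Let $M=M_1\otimes M_2\otimes M_3$, where the $M_\nu$ are diagonal 0–1 matrices. For $k\le R$, the triple of their $k$th entries is drawn uniformly from $\{000,011,101,110\}$. All further diagonal entries are fair bits, and all draws are independent. The bits of a triple are pairwise independent and never all equal to 1. Hence $M$ always deletes the diagonal, retains every other entry with probability $1/8$, and does not raise the rank.

**Lemma 1**

If $F=F^\circ$ and $\operatorname{rank}W\le m$, then $\langle F,W\rangle\le\sqrt{8m}\,\psi_m(F)\,\|W^\circ\|$.

*Proof*

We have $\langle F,W\rangle=8\,\mathbb E\langle F,MW\rangle\le8\sqrt m\,\psi_m(F)\,\mathbb E\|MW\|$ and $\mathbb E\|MW\|^2=\|W^\circ\|^2/8$. ■

## 3. STABILITY OF THE COMPONENTS

We first show that a competitor at squared distance $t$ from $U$ nearly reproduces all but $O(t)$ of its components.

**Theorem 1**

Let $Z=Z_1+\dots+Z_R$, where each $Z_r$ has rank at most one. After reordering the $Z_r$,

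$$\sum_{k=1}^R\min\{1,\|Z_k-U_k\|^2\}\le K\,\|Z-U\|^2,\qquad K=3\cdot10^6$$

The truncation at 1 is needed because components can diverge. For matrices there is no such inequality, owing to rotational freedom.

The first step of the proof is a quantitative form of the slice-rank argument for diagonal arrays [12]. The second is in the spirit of Friedgut, Kalai and Naor [13], although it uses only the Poincaré inequality on the discrete cube.

*Proof*

Put $\Delta=Z-U$ and $t=\|\Delta\|^2$, and write $Z_r=z_r^1\otimes z_r^2\otimes z_r^3$. Let $L_\nu$ be the span of the left singular vectors of $\Delta_{(\nu)}$ with singular value greater than 1, and let $d_\nu=\dim L_\nu$. For $J\subseteq\{1,\dots,R\}$ define

$$V_\nu(J)=L_\nu+\operatorname{span}\{z_r^\nu\mid r\in J\}$$

For $k\le R$, let $p_k^\nu(J)$ be the squared length of the projection of $e_k$ onto $V_\nu(J)$. It increases with $J$. The sum $\sum_kp_k^\nu(J)$ is at most $|J|+d_\nu$, and it grows by at most 1 when one index is added to $J$.

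*Step 1. Splitting the components nearly splits the co-ordinates.* Project mode 1 onto $V_1(J)^\perp$ and mode 2 onto $V_2(J^c)^\perp$. This annihilates $Z$, so $U$ and $-\Delta$ have the same image. The images of the $U_k$ remain orthogonal because of their third factors. With $p_k=p_k^1(J)$ and $q_k=p_k^2(J^c)$ we obtain

$$\sum_k(1-p_k)(1-q_k)\le t-\max\{d_1,d_2\}$$

Since $\sum(p_k+q_k)\le R+d_1+d_2$, we also have $\sum p_kq_k\le\sum(1-p_k)(1-q_k)+d_1+d_2$. Therefore

$$\sum_k\big[1-(2p_k-1)(1-2q_k)\big]=2\sum_k\big[(1-p_k)(1-q_k)+p_kq_k\big]\le4t\tag{7}$$

The same holds for each of the six ordered pairs of distinct modes. Now consider

$$f_k(J)=\tfrac13\sum_{\nu=1}^3\big[p_k^\nu(J)-p_k^\nu(J^c)\big]$$

This is the mean of the six numbers $2p_k^\nu(J)-1$ and $1-2p_k^\nu(J^c)$. The six pairs covered by (7) join these numbers in a cycle.

The inequality $1-xz\le(1-xy)+(1-yz)$ holds on $[-1,1]^3$, since it is affine in each variable and holds at the vertices. So for any two of the six numbers $x,z$, possibly the same, $1-xz$ is at most the sum of the six terms along the cycle. Averaging over $x,z$ and summing over $k$ gives

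$$\sum_k\big[1-f_k(J)^2\big]\le24t\tag{8}$$

*Step 2. Most co-ordinates are moved by a single component.* Let $J$ be a uniformly random subset. Since $f_k(J^c)=-f_k(J)$, the mean of $f_k$ is zero. Put

$$\partial_rf_k(J)=\tfrac12\big[f_k(J\cup\{r\})-f_k(J\setminus\{r\})\big]\in[0,1]$$

and

$$\varepsilon_k=1-\mathbb Ef_k^2,\qquad\delta_k=1-\max_{r,J}\partial_rf_k(J),\qquad I_k=\sum_r\mathbb E\,\partial_rf_k$$

The bound on the growth of $\sum_kp_k^\nu$ gives $\sum_k\partial_rf_k\le1$, and hence $\sum_kI_k\le R$. The Poincaré inequality $\operatorname{Var}f\le\sum_r\mathbb E(\partial_rf)^2$ (Reference [14], Section 2.3) yields

$$1-\varepsilon_k\le(1-\delta_k)I_k$$

Multiplying by $1+\delta_k$, we find $I_k\ge1+\delta_k-2\varepsilon_k$. Summation and (8) show that $\sum_k\delta_k\le48t$.

*Step 3. This component is close to $U_k$.* Let $\tau_k^2$ be $6\delta_k$ plus the squared norms of the three slices of $\Delta$ with index $k$. Then $\sum\tau_k^2\le291t$.

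Fix $k$ with $\tau_k\le1/100$. Choose $r$ and $J\not\ni r$ attaining the maximum in $\delta_k$, and let $J'$ be the complement of $J\cup\{r\}$. Then

$$6-6\delta_k=\sum_\nu\big[p_k^\nu(J\cup\{r\})+p_k^\nu(J'\cup\{r\})-p_k^\nu(J)-p_k^\nu(J')\big]$$

so all $p_k^\nu(J)$ and $p_k^\nu(J')$ are at most $6\delta_k$. Let $x_\nu$ and $x_\nu'$ be the projections of $e_k$ onto $V_\nu(J)^\perp$ and $V_\nu(J')^\perp$. They have length at most 1 and lie within $\tau_k$ of $e_k$.

Contraction with $x_2$ and $x_3'$ annihilates every component except the $r$th, so

$$g_1:=Z_r(\cdot,x_2,x_3')=U(\cdot,x_2,x_3')+\Delta(\cdot,x_2,e_k)+\Delta(\cdot,x_2,x_3'-e_k)$$

The first term on the right is within $2\tau_k$ of $e_k$. The second has length at most $\tau_k$. So has the third, because $x_2\perp L_2$ implies $\|\Delta(\cdot,x_2,\cdot)\|\le1$. Thus $g_1$ is a multiple of $z_r^1$ within $4\tau_k$ of $e_k$. The other modes give vectors $g_2,g_3$ in the same way.

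Consequently $Z_r=\mu\,g_1\otimes g_2\otimes g_3$, and the definition of $g_1$ forces $\mu\langle g_2,x_2\rangle\langle g_3,x_3'\rangle=1$. Both inner products are within $5\tau_k$ of 1. Hence $|\mu-1|\le11\tau_k$ and

$$\|Z_r-U_k\|\le25\tau_k\le1/4$$

In particular, different $k$ lead to different $r$. Match the remaining indices arbitrarily. Each of them contributes at most $1\le10^4\tau_k^2$, so the total is at most $10^4\cdot291t$. ■

For unequal weights, rescaling one mode would control only the relative errors of strong components. Rescaling each component in a randomly chosen mode controls their absolute errors off the diagonal.

**Lemma 2**

Let $Y=\sum\lambda_kU_k$ with positive weights, let $Z$ be as in Theorem 1, and put $t=\|Z-Y\|^2$ and $K_1=161K$. Suppose that at most $t$ weights are below 1. After reordering, there is a set $\mathcal G$ containing all but at most $K_1t$ indices such that

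$$Z_k=\mu_k(e_k+u_k)\otimes(e_k+v_k)\otimes(e_k+w_k)\qquad(k\in\mathcal G)$$

where $\mu_k\ge1/2$, the vectors $u_k,v_k,w_k$ have length at most 1, and

$$\sum_{k\in\mathcal G}h_k^2\le K_1t,\qquad h_k^2:=\mu_k^2\big(\|u_k\|^2+\|v_k\|^2+\|w_k\|^2\big)$$

*Proof*

To a mask $M$ attach a diagonal rescaling $N=N_1\otimes N_2\otimes N_3$ as follows. If $\lambda_k\ge1$, place $1/\lambda_k$ at position $k$ of the first mode in which the mask vanishes at $k$. All other diagonal entries are 1.

The map $N$ is a contraction and does not change the entries retained by $M$. Its action on the diagonal positions does not depend on $M$. Moreover, $\|NZ-U\|\le\|Z-Y\|+\|NY-U\|\le2\sqrt t$. Theorem 1 gives, for every mask,

$$\sum_k\min_r\min\{1,\|NZ_r-U_k\|^2\}\le4Kt\tag{9}$$

Call $r$ a *candidate* for $k$ if the diagonal of $NZ_r$ is at distance less than $1/2$ from $e_k$. This notion does not depend on the mask, and each $r$ is a candidate for at most one $k$. By (9), at most $16Kt$ indices have no candidate. Since there are only $R$ components, at most as many have two or more.

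For each remaining $k$, number its only candidate as $Z_k$. The $k$th term of (9) is then at least $\min\{1/4,\|MZ_k\|^2\}$. The variable $\|MZ_k\|^2$ is at most $\|Z_k^\circ\|^2$ and has mean $\|Z_k^\circ\|^2/8$. By concavity, the mean of this term is at least $\frac18\min\{1/4,\|Z_k^\circ\|^2\}$. Summing over these indices,

$$\sum_k\min\{1/4,\|Z_k^\circ\|^2\}\le32Kt$$

Discard the at most $128Kt$ indices with $\|Z_k^\circ\|>1/2$ and the at most $t$ indices with $\lambda_k<1$. Let $\mathcal G$ consist of the others. For $k\in\mathcal G$, the $(k,k,k)$ entry $\mu_k$ of $Z_k$ is at least $\lambda_k/2\ge1/2$. So $Z_k$ has the stated form with $u_k,v_k,w_k\perp e_k$, and $h_k^2\le\|Z_k^\circ\|^2\le1/4$. All assertions follow. ■

## 4. GLOBAL, LOCAL AND STATIONARY SOLUTIONS

### 4.1. Necessary conditions for global minima

Let $Y$ be a global solution of (1) with positive weights. Then (4) holds. Let $Y_m$ be the sum of its $m$ weakest components, and put $\beta=\sigma_+\sqrt m\,\lambda_m$. Then $\|Y_m\|\le\beta$ and $\langle E,Y_m\rangle=0$.

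Take any $W$ of rank at most $m$ and norm $\beta$. Inserting $Z=Y-Y_m+W$ in (5) gives

$$2\langle E,W\rangle\le\|W-Y_m\|^2\le4\beta^2$$

Hence $\sqrt m\,\psi_m(E)\le2\beta$, which is (2).

### 4.2. A sufficient condition for global minima

**Theorem 2**

There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $Y$ be a stationary point of (1) with positive weights and with $A,B,C$ of full column rank. If (3) holds, then

$$\|X-Z\|^2\ge\|X-Y\|^2+\tfrac12\|Z-Y\|^2\tag{10}$$

for every $Z$ of rank at most $R$ and every limit of such arrays. In particular, $Y$ is the unique best approximation.

*Proof*

We first take $Y=\sum\lambda_kU_k$. Let $F$ satisfy (6), put $L=2K_1$, and suppose that $\psi_m(F)\le\eta\,\lambda_{\lceil m/L\rceil}$ for all $m\le R$. We claim that every $Z\ne Y$ of rank at most $R$ satisfies

$$\langle F,Z-Y\rangle\le O(\eta)\,\|Z-Y\|^2\tag{11}$$

Let $\theta>0$ be the smallest number with $\theta^2\,\#\{k\mid\lambda_k\le\theta\}\ge\|Z-Y\|^2$. Dividing $Y$, $Z$ and $F$ by $\theta$ affects neither the hypothesis nor the claim. With $t=\|Z-Y\|^2$ we may therefore assume

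$$\#\{k\mid\lambda_k<1\}\le t\le\#\{k\mid\lambda_k\le1\}$$

Then Lemma 2 applies, and $\lambda_{\lceil t\rceil}\le1$. It follows that

$$\psi_m(F)\le\eta\quad\text{for }m=1\text{ and for all }m\le\min\{R,Lt\}\tag{12}$$

Note that $\langle F,Y\rangle=0$ and $\|Z^\circ\|\le\sqrt t$. If $R\le Lt$, Lemma 1 gives $\langle F,Z\rangle\le\sqrt{8L}\,\eta t$, as required. Assume now that $R>Lt$.

Expanding the components in Lemma 2, we write

$$Z=\sum_{k\in\mathcal G}\mu_kU_k+H_1+H_2+H_3+W$$

Here $H_j$ collects the terms of degree $j$ in $(u_k,v_k,w_k)$, and $W$ has rank at most $s=\lfloor K_1t\rfloor$. By (6), $F$ is orthogonal to the first sum and to $H_1$.

The rank-one terms of $H_2$ and $H_3$ have norms adding up to at most $4\sum h_k^2=O(t)$. By (12), $\langle F,H_2+H_3\rangle=O(\eta t)$. If $s=0$, this proves (11), so let $s\ge1$.

The array $H_1+H_2$ consists of six sums over $k$. In each of them one mode carries the factor $e_k$, so the terms are orthogonal, and the $k$th term has norm at most $h_k$. Hence $\|H_1+H_2\|=O(\sqrt t)$.

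No such bound is available for $H_3$, and we use Maurey's sampling argument [15] instead. Let $h=O(t)$ be the sum of the norms of its terms. Draw $s$ terms independently, with probabilities proportional to their norms. Rescale each to norm $h$, and let $H'$ be their average (take $H'=0$ if $h=0$). Then $\mathbb EH'=H_3$ and $\mathbb E\|H'-H_3\|^2\le h^2/s=O(t)$.

Fix a sample with $\|H'-H_3\|=O(\sqrt t)$. The array $W+H'$ has rank at most $2s\le Lt$, and

$$\|(W+H')^\circ\|\le\|Z^\circ\|+\|H_1+H_2\|+\|H'-H_3\|=O(\sqrt t)$$

Lemma 1 and (12) give $\langle F,W+H'\rangle\le O(\eta t)$. Finally, $|\langle F,H'\rangle|\le\eta h=O(\eta t)$. This proves (11).

In the general case let $F$ be the residual core. If $\gamma\le1/L$, then (3) implies the hypothesis above with $\eta=\gamma\sigma_-^2$. Therefore

$$\langle E,Z-Y\rangle=\langle F,T^{-1}(Z-Y)\rangle\le O(\gamma)\,\|Z-Y\|^2$$

Choose $\gamma$ so small that the factor on the right is at most $1/4$. Then (5) gives (10), which passes to limits. ■

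Suppose that the weights grow by at most a fixed factor when the index is doubled, as they do when they are of comparable size. Then the change of index between (2) and (3) also costs only a fixed factor.

Exact stationarity is not essential. Suppose that $E=E'+E''$, where $E'$ satisfies (3) and (4). Applying (10) to the data $Y+E'$ shows that any better fit lies within $4\|E''\|$ of $Y$ and lowers the loss by at most $2\|E''\|^2$.

Condition (3) can be checked through either of the computable bounds

$$\psi_m(E)\le\min_\nu\|E_{(\nu)}\|_2\tag{13}$$

$$\psi_m(E)^2\le\tau m+\Big\|\sum_lE_l\otimes E_l-\tau\,(\operatorname{vec}I_{n_1})(\operatorname{vec}I_{n_2})^{\mathrm T}\Big\|_2\qquad(\tau\ge0)\tag{14}$$

where the $E_l$ are the frontal slices. The first holds because the unfoldings of an array $Z$ of rank at most $m$ have rank at most $m$. For the second, let $\Pi_1,\Pi_2$ project onto the column spaces of $Z_{(1)},Z_{(2)}$. Then

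$$\frac{\langle E,Z\rangle^2}{\|Z\|^2}\le\sum_l\|\Pi_1E_l\Pi_2\|^2=(\operatorname{vec}\Pi_1)^{\mathrm T}\Big(\sum_lE_l\otimes E_l\Big)\operatorname{vec}\Pi_2$$

and $\operatorname{tr}\Pi_\nu=\|\Pi_\nu\|^2\le m$. For $m=1$ this device is due to Hopkins, Shi and Steurer [16].

### 4.3. A sufficient condition with explicit constants

In this section $A$ and $B$ have full column rank, with smallest singular values $\alpha$ and $\beta$. Of $C$ we require only that no two columns are proportional, so $n_3$ may be smaller than $R$.

Transform the first two modes only, and put $\Phi=(P\otimes Q\otimes I)^{\mathrm T}E$, with fibres $\varphi_{ij}\in\mathbb R^{n_3}$. Let $\Phi'$ be the part of $\Phi$ with $i>R$, and $\Phi''$ the part with $i\le R<j$. Let $H$ be the array of order $(R,R,n_3)$ with fibres

$$h_{ii}=0,\qquad h_{ij}=\frac{\varphi_{ij}}{1-\langle c_i,c_j\rangle^2}\quad(i\ne j)$$

Define

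$$\Gamma=\|\Phi'_{(1)}\|_2+\|\Phi''_{(2)}\|_2+6\sqrt3\,\max\{\|H_{(1)}\|_2,\|H_{(2)}\|_2\}$$

**Theorem 3**

Under these assumptions, a stationary point $Y$ with $\Gamma<\alpha^2\beta^2\lambda_1$ is the unique best approximation of $X$ among the arrays of rank at most $R$ and their limits.

The proof applies the Eckart–Young theorem to a Koszul flattening, a construction from the study of tensor rank [17]. The large matrices involved appear only in the proof.

Let $\omega(v)$ be the matrix of $x\mapsto v\wedge x$ on the exterior algebra of $\mathbb R^{n_3}$, which has dimension $D=2^{n_3}$. It satisfies

$$\omega(v)\omega(w)=-\omega(w)\omega(v),\qquad\omega(v)^{\mathrm T}\omega(w)+\omega(w)\omega(v)^{\mathrm T}=\langle v,w\rangle I\tag{15}$$

These relations imply that half of the singular values of $\omega(v)$ equal $\|v\|$ and the others vanish. Evaluation on basis vectors gives

$$\begin{aligned}\operatorname{tr}\,\omega(u)\omega(v)^{\mathrm T}&=\tfrac D2\langle u,v\rangle\\ \operatorname{tr}\,\omega(u)\omega(v)^{\mathrm T}\omega(w)\omega(z)^{\mathrm T}&=\tfrac D4\big(\langle u,v\rangle\langle w,z\rangle+\langle u,z\rangle\langle v,w\rangle\big)\end{aligned}\tag{16}$$

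For an array $W$ of order $(R,R,n_3)$ with fibres $w_{ij}$, let $\omega(W)$ be the matrix with blocks $\omega(w_{ij})$. The next lemma is a form of a Khintchine inequality of Haagerup and Musat [18]. We include a proof.

**Lemma 3**

If $H$ and $W$ have order $(R,R,n_3)$ and $\|H_{(1)}\|_2,\|H_{(2)}\|_2\le1$, then $\langle H,W\rangle\le\frac2D\|\omega(W)\|_1$.

*Proof*

In terms of frontal slices, the constraints are $S_1:=\sum H_lH_l^{\mathrm T}\preceq I$ and $S_2:=\sum H_l^{\mathrm T}H_l\preceq I$. We may assume that $H$ maximizes $\langle H,W\rangle$ under them. This convex problem is strictly feasible, so there are multipliers $\Lambda_1,\Lambda_2\succeq0$ with $W_l=\Lambda_1H_l+H_l\Lambda_2$ for all $l$.

With $V=\omega(H)$ we get $\omega(W)=(\Lambda_1\otimes I)V+V(\Lambda_2\otimes I)$. Pairing with the orthogonal polar factor of $V$ gives

$$\|\omega(W)\|_1\ge\operatorname{tr}\,(\Lambda_1\otimes I)(VV^{\mathrm T})^{1/2}+\operatorname{tr}\,(\Lambda_2\otimes I)(V^{\mathrm T}V)^{1/2}$$

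By (16), the blockwise traces of $VV^{\mathrm T}$ and $(VV^{\mathrm T})^2$ are

$$\tfrac D2S_1\qquad\text{and}\qquad\tfrac D4\Big(S_1^2+\sum_lH_lS_2H_l^{\mathrm T}\Big)\preceq\tfrac D2S_1$$

Since $\sqrt x\ge(3x-x^2)/2$ for $x\ge0$, the blockwise trace of $(VV^{\mathrm T})^{1/2}$ is at least $\frac D2S_1$. The same holds for $V^{\mathrm T}V$ and $S_2$. Thus

$$\|\omega(W)\|_1\ge\tfrac D2\operatorname{tr}(\Lambda_1S_1+\Lambda_2S_2)=\tfrac D2\langle H,W\rangle$$

which is the assertion. ■

*Proof of Theorem 3*

Let a matrix $V$ have all non-zero singular values at least $\lambda_1$, and let $N\neq0$ satisfy $V^{\mathrm T}N=0$ and $NV^{\mathrm T}=0$. By the Eckart–Young theorem, $V$ is a best approximation of its rank to $V+\lambda_1N/\|N\|_2$. Expanding this statement gives

$$2\lambda_1\langle N,V'-V\rangle\le\|N\|_2\,\|V'-V\|^2\qquad(\operatorname{rank}V'\le\operatorname{rank}V)\tag{17}$$

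Apply $(P\otimes Q\otimes I)^{-1}$ to $Y$ and to a competitor $Z$ of rank at most $R$, keeping their names. Now $Y=\sum\lambda_ke_k\otimes e_k\otimes c_k$. Put $\Delta=Z-Y$. The transformation enlarges norms by at most $1/(\alpha\beta)$, so by (5) it suffices to show

$$2\lambda_1\langle\Phi,\Delta\rangle\le\Gamma\,\|\Delta\|^2\tag{18}$$

Stationarity means that $\varphi_{kk}=0$, $\varphi_{ik}\perp c_k$ and $\varphi_{kj}\perp c_k$ for $k\le R$ and all $i,j$. Hence (17) applies to $V=Y_{(1)}$, $N=\Phi'_{(1)}$ and to $V=Y_{(2)}$, $N=\Phi''_{(2)}$, where both parts are padded with zeros. This accounts for the first two terms of $\Gamma$. It remains to treat the fibres with $i,j\le R$.

Let $\Theta$ act as $+1$ on even and as $-1$ on odd degrees of the exterior algebra. It anticommutes with every $\omega(v)$, so the matrices

$$\Omega(v)=\sqrt{2/3}\;\omega(v)\otimes I+\sqrt{1/3}\;\Theta\otimes\omega(v)$$

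of order $D^2$ also satisfy (15). Let $\Omega(Z)$ have the blocks $\Omega(z_{ij})$, $i,j\le R$. Each component of $Z$ contributes rank at most $D^2/2$. The block diagonal matrix $\Omega(Y)$ has rank exactly $RD^2/2$, and its non-zero singular values are the $\lambda_k$.

The contraction $\Xi=\operatorname{diag}\Omega(c_k)$ annihilates $\Omega(Y)$ from both sides. Apply (17) with $N=\Xi^{\mathrm T}O\,\Xi^{\mathrm T}$ and maximize over orthogonal matrices $O$. This gives

$$\|\Xi\,\Omega(\Delta)\,\Xi\|_1\le\frac{\|\Omega(\Delta)\|^2}{2\lambda_1}\le\frac{D^2\|\Delta\|^2}{4\lambda_1}\tag{19}$$

By (15), block $(i,j)$ of the matrix on the left is $\Omega(c_i)\Omega(d_{ij})\Omega(c_j)$, where $d_{ij}$ is the part of the $(i,j)$ fibre of $\Delta$ orthogonal to $c_i$ and $c_j$.

Multiply block row $i$ from the left by $\Theta\omega(c_i)^{\mathrm T}\otimes I$ and block column $j$ from the right by $\omega(c_j)^{\mathrm T}\otimes I$. Then take the partial trace over the first Kronecker factor in each block. None of these operations increases $\|\cdot\|_1$.

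Expanding the three factors $\Omega$ gives eight terms. Those with $\omega(d_{ij})$ in the first Kronecker factor have trace zero. Indeed, conjugation by the reflection that reverses $d_{ij}$ changes their sign. Among the other four, only the term with both $\omega(c_i)$ and $\omega(c_j)$ in the first factor preserves the degree there. Its trace, by (15) and (16), is

$$\operatorname{tr}\,\omega(c_i)^{\mathrm T}\omega(c_i)\omega(c_j)\omega(c_j)^{\mathrm T}=\tfrac D4\big(1-\langle c_i,c_j\rangle^2\big)$$

and its coefficient is $2/(3\sqrt3)$. The resulting matrix is therefore $\frac D{6\sqrt3}\,\omega(W)$, where $w_{ij}=(1-\langle c_i,c_j\rangle^2)\,d_{ij}$. From (19),

$$\frac2D\|\omega(W)\|_1\le\frac{3\sqrt3}{\lambda_1}\|\Delta\|^2$$

By stationarity, the fibres with $i,j\le R$ contribute exactly $\langle H,W\rangle$ to $\langle\Phi,\Delta\rangle$. Lemma 3 now gives the third term of $\Gamma$, and (18) follows. ■

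As an example, take an array of order (3,3,3) whose diagonal entries are at least 15, whose entries with exactly two equal indices vanish, and whose other six entries lie in $[-1,1]$. For $R=3$ its diagonal is stationary, and $\Gamma\le6\sqrt6<15$. So the diagonal is the unique best three-component model. The ranks of the unfoldings impose no restriction on competitors in this case.

### 4.4. Proper local minima with a large ratio to the leading residual component

The most direct analogue of the matrix criterion would compare $\lambda_1$ with $\psi_1(E)$ alone. We show that no fixed ratio works, even for orthonormal loadings and equal weights.

Let $E$ be the array of the trilinear form $\operatorname{tr}(V_1V_2V_3)$ on matrices of order $q$. Then $\|E\|^2=q^3$. Also $\psi_1(E)=1$, since $|\operatorname{tr}(V_1V_2V_3)|\le\|V_1\|\|V_2\|\|V_3\|$ with equality attained. Choose $R\ge\operatorname{rank}E$, place $E$ on the co-ordinates $R+1,\dots,R+q^2$ of each mode, and put

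$$Y=\lambda U,\qquad X=Y+E$$

For every $\lambda>0$, $Y$ is a local minimizer. Indeed, perturb its loadings by a small amount $\varepsilon$, measured after removing the scaling indeterminacy. Then $\|Z-Y\|^2$ is of exact order $\varepsilon^2$, whereas $\langle E,Z-Y\rangle$ is at most of order $\varepsilon^3$. However, the competitor $Z=E$ fits better whenever $\lambda^2R<q^3$.

By Strassen's algorithm [19] we may take $q=2^j$ and $R=7^j$. Proper local minima thus occur for every ratio $\lambda^2/\psi_1(E)^2<(8/7)^j$. The bound $\operatorname{rank}E=O(q^{2.376})$ of Coppersmith and Winograd [20] gives such examples with ratio $R^{0.26}$ for arbitrarily large $R$.

In the other direction, an array of rank $m$ has a Tucker core of order at most $(m,m,m)$. It is therefore a sum of at most $m^2$ orthogonal rank-one arrays, and so $\psi_m\le\sqrt m\,\psi_1$. By Theorem 2, a ratio of a sufficiently large constant times $R$ guarantees global optimality for orthonormal loadings. The required ratio thus grows polynomially with $R$. The dependence on $R$ disappears in (3) because the residual is examined with several components at once.

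### 4.5. Global solutions for noisy data

We finally show that (3) holds for data that consist mostly of noise.

**Theorem 4**

Let $X=Y_0+G$ have order $(n,n,n)$. Suppose that $Y_0$ has $R\le n$ components with orthonormal loadings and weights at least $\lambda$, and that $G$ has independent standard normal entries. There is an absolute constant $K_2$ such that the following statements hold with probability $1-O(e^{-n})$.

(a) If $\lambda\ge K_2\sqrt n$, some stationary point satisfies the hypotheses of Theorem 2. In particular, the best approximation exists and is unique.

(b) If $\lambda\ge K_2(n^{3/4}+\sqrt{nR})$, condition (3) for this point is confirmed by the bound (14) with $\tau=n$.

Below the order $\sqrt n$, not even a single component can be estimated [21]. The order $n^{3/4}$ is that of the polynomial-time certificate for one component in Reference [16], up to logarithms.

*Proof*

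*The noise.* We use a symmetric-power moment method, as in Reference [22]. Fix $m$, put $p=nm$, and let $\mathcal H$ be the complex span of the powers $Z^{\otimes p}$ with $\operatorname{rank}Z\le m$. Such a power is homogeneous of degree $p$ in each of three loading matrices with $p$ entries. Hence $\dim\mathcal H\le\binom{2p-1}{p}^3\le64^p$.

Let $\tilde G=(G+\mathrm iG')/\sqrt2$, where $G'$ is an independent copy of $G$. For every symmetric unit tensor $V$ of degree $p$ we have $\mathbb E|\langle\tilde G^{\otimes p},V\rangle|^2=p!$. With $\Pi$ the projection onto $\mathcal H$, this gives

$$\mathbb E\big(m\,\psi_m(G)^2\big)^p\le2^p\,\mathbb E\|\Pi\,\tilde G^{\otimes p}\|^2\le(128p)^p$$

By Markov's inequality, $\psi_m(G)^2\le128\,e\,n$ for all $m$, except with probability at most $\sum_me^{-nm}\le2e^{-n}$.

*The stationary point.* Rotate the modes and divide by $\lambda$, so that $Y_0=\sum\ell_kU_k$ with $\ell_k\ge1$. Put $N=G/\lambda$ and $\delta=\sqrt n/\lambda$. Let $\xi=(d,u,v,w)$, where $d\in\mathbb R^R$ and $u,v,w$ are $n\times R$ matrices with zero diagonal. Write $|\xi|=\max\{\|d\|_\infty,\|u\|_2,\|v\|_2,\|w\|_2\}$ and

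$$Y(\xi)=\sum_k(\ell_k+d_k)\Big(e_k+\frac{u_k}{\ell_k}\Big)\otimes\Big(e_k+\frac{v_k}{\ell_k}\Big)\otimes\Big(e_k+\frac{w_k}{\ell_k}\Big)=Y_0+\mathcal J\xi+\rho(\xi)$$

The linear part $\mathcal J$ is an isometry. The remainder $\rho$ consists of eleven sums $\sum_ks_k\,x_k\otimes y_k\otimes z_k$. Each is multilinear in at least two of $d,u,v,w$, with coefficients at most 1.

The unfoldings of such a sum have largest singular value at most $\|s\|_\infty\|x\|_2\|y\|_2\|z\|_2$. Its Euclidean norm obeys the same bound with any one factor replaced by its Euclidean norm. For $|\xi|\le1$, any direction $\zeta$ and any array $V$, we therefore have

$$\|(\mathcal J\xi)_{(1)}\|_2=O(|\xi|),\qquad\|\rho(\xi)_{(1)}\|_2=O(|\xi|^2),\qquad\|\rho'(\xi)\zeta\|=O(|\xi|\,\|\zeta\|)$$

and, estimating term by term, $\langle V,\rho''(\xi)[\zeta,\zeta]\rangle=O(\psi_1(V)\|\zeta\|^2)$.

Fix a small absolute constant $\varepsilon$. If $\psi_1(N)\le\varepsilon$, these bounds show that $\phi(\xi)=\frac12\|\mathcal J\xi+\rho(\xi)-N\|^2$ has Hessian at least $\frac12I$ on the convex set $\{|\xi|\le\varepsilon\}$. Its gradient is 2-Lipschitz in $N$. Its minimizer $\xi(N)$ on this set is thus unique and 4-Lipschitz in $N$. Extend $\xi(N)$ to all $N$ by first projecting onto the closed convex set $\{\psi_1\le\varepsilon\}$.

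Reversing the $i$th co-ordinate in two modes preserves $Y_0$, both convex sets and the law of $N$. It reverses the $i$th row and column of the two corresponding matrices among $u,v,w$. These matrices therefore have mean zero.

For unit vectors $x,y$, the variable $x^{\mathrm T}uy$ is then a centred $(4/\lambda)$-Lipschitz function of $G$. Gaussian concentration and a union bound over two $1/4$-nets, each with at most $9^n$ points, give $\|u\|_2,\|v\|_2,\|w\|_2=O(\delta)$ with probability $1-O(e^{-n})$.

Assume this event and the bound on the noise. For large $K_2$ we then have $\psi_1(N)=O(\delta)\le\varepsilon$, and at the minimizer

$$\partial\phi/\partial d_k=d_k+O(\delta+|\xi|^2)$$

Shrinking $d_k$ is feasible, so $d_k\,\partial\phi/\partial d_k\le0$. Hence $|\xi|=O(\delta+\varepsilon|\xi|)$, that is, $|\xi|=O(\delta)$.

For large $K_2$ the minimizer is interior, so $Y=Y(\xi)$ is stationary for (1). It has $\sigma_\pm=1+O(\delta)$ and weights at least $1-O(\delta)$. By (13), its residual satisfies

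$$\psi_m(E)\le\psi_m(N)+\|(Y-Y_0)_{(1)}\|_2=O(\delta)$$

This proves (a).

*The computable bound.* Return to the original scale and write $E=G+V$ with $V=Y_0-Y$. Then $\operatorname{rank}V\le2R$ and $\|V_{(1)}\|_2=O(\sqrt n)$, so $\|V\|=O(\sqrt{nR})$. The sums over slices below are invariant under rotations of the third mode. After such a rotation only $2R$ slices of $V$ are non-zero, and hence

$$\Big\|\sum_l(E_l\otimes E_l-G_l\otimes G_l)\Big\|_2\le2\psi_1(G)\sqrt{2R}\,\|V\|+\|V\|^2=O(nR)$$

It remains to bound the centred matrix $\Sigma=\sum_lG_l\otimes G_l-n(\operatorname{vec}I)(\operatorname{vec}I)^{\mathrm T}$. We follow an argument of Pisier [23]. The sum $\sum(G_l\otimes G_l-G_l'\otimes G_l')$ has the same law as $\sum(G_l\otimes G_l'+G_l'\otimes G_l)$. Jensen's inequality and the triangle inequality give

$$\mathbb E\operatorname{tr}(\Sigma\Sigma^{\mathrm T})^n\le4^n\sum_{l_1,\dots,l_{2n}}\big(\mathbb E\operatorname{tr}\,G_{l_1}G_{l_2}^{\mathrm T}\cdots G_{l_{2n-1}}G_{l_{2n}}^{\mathrm T}\big)^2$$

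Each expectation on the right is non-negative. By Hölder's inequality it is at most $\kappa=\mathbb E\operatorname{tr}(G_1G_1^{\mathrm T})^n=(O(n))^n$. These expectations add up to $n^n\kappa$, since $\sum G_l$ has the law of $\sqrt n\,G_1$. The right side is thus at most $4^nn^n\kappa^2=(O(n^3))^n$.

By Markov's inequality, $\|\Sigma\|_2=O(n^{3/2})$ with probability at least $1-e^{-n}$. The right side of (14) is then $O(nR+n^{3/2})$ for all $m\le R$, which proves (b). ■
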